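# EULER-LAGRANGE AND MAXIMUM CONDITIONS FOR EVOLUTION INCLUSIONS WITH SET-VALUED PRINCIPAL PARTS UNDER A SMALL-GAIN ASSUMPTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bolza problems for nonconvex evolution inclusions $\dot x\in A(t)x+F(x,t)$ under finitely many Lipschitzian endpoint constraints. The state space $X$ lies in a triple $V\subset X\subset W$ of separable reflexive spaces, and $F$ acts from $V$ to $W$. Thus the set-valued and nonsmooth term may be a differential operator of the same order as $A$. We assume that the linear equation is well posed, that $F$ is closed-valued and Lipschitzian with modulus $\ell$ up to lower-order terms, that the running cost is Lipschitzian with natural growth, and that $\gamma\ell<1$, where $\gamma$ is the short-time gain of the linear equation. Then every intermediate local minimizer satisfies the extended Euler-Lagrange inclusion, the Weierstrass-Pontryagin maximum condition, and the transversality inclusion with one adjoint arc. No convexity, relaxation, compactness, or normal compactness is required. The conclusion can fail when $\gamma\ell=1$. The result contains Mordukhovich's theorem on non-relaxed minimizers of Lipschitzian inclusions in $X$, and it applies to classes of coercive and quasilinear parabolic inclusions.

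**Key words.** variational analysis, optimal control, evolution inclusions, unbounded operators, maximal regularity, generalized differentiation, necessary optimality conditions

**AMS subject classification.** 49K21, 49K27, 49J52, 49J53, 34G25

## 1 Introduction

The subject of this paper is dynamic optimization of evolution inclusions whose set-valued part may be an *unbounded nonlinear operator*. Let $V\subset X\subset W$ be real separable reflexive Banach spaces with continuous and dense embeddings, let $T:=[a,b]$, and let $x_0\in X$. The data consist of linear operators $A(t)$, a set-valued mapping $F\colon V\times T\rightrightarrows W$, and functions $\varphi_i\colon X\to\mathbb R$ and $\vartheta\colon V\times W\times T\to\mathbb R$. The *Bolza problem* $(P)$ is to

$$\text{minimize}\quad J[x,v]:=\varphi_0(x(b))+\int_a^b\vartheta(x(t),v(t),t)\,dt\tag{1.1}$$

subject to the *dynamic constraints*

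$$\dot x(t)=A(t)x(t)+v(t),\qquad v(t)\in F(x(t),t)\ \text{ a.e. }t\in T,\qquad x(a)=x_0,\tag{1.2}$$

and the *endpoint constraints*

$$\varphi_i(x(b))\le0,\quad i=1,\dots,m,\tag{1.3}$$

$$\varphi_i(x(b))=0,\quad i=m+1,\dots,m+r.\tag{1.4}$$

For differential inclusions in $\mathbb R^n$, the extended Euler-Lagrange inclusion and the maximum condition are known under weak hypotheses; see [4, 12, 17, 20, 27]. Mordukhovich carried this theory to infinite dimensions in [22, 23], with $V=X=W$ and $A=0$. Our starting point is [23, Theorem 7.1]. It gives both conditions for intermediate local minimizers of the Mayer problem, without relaxation. There $X$ is separable and reflexive with a Kadec norm. The mapping $F$ is Lipschitzian, compact-valued, sequentially normally compact (SNC), and strongly coderivatively normal, and its graph is locally weakly closed.

Mordukhovich and Wang [24, 25] added a linear semigroup generator to the dynamics, while $F$ still acts in $X$ itself. Later infinite-dimensional results include the maximum principle of [9] for state-constrained semilinear control systems and the optimality conditions of [10] for Lipschitzian variational problems in Asplund spaces. Inclusions with set-valued operators from $V$ to $V^*$ have been studied with regard to existence and sensitivity; see [26] and its references. Necessary conditions are also available for particular equations with nonlinear or controlled principal parts [5, 11, 18]. These use the spatial structure of the equation, and we do not claim to recover them. We know of no earlier Euler-Lagrange and maximum conditions for general nonconvex inclusions in which the term of highest order is itself set-valued and nonsmooth.

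Our main result, Theorem 5.1, provides such conditions. Apart from well-posedness of the linear equation and Lipschitzian hypotheses on the data, it requires the inequality

$$\gamma\ell<1.\tag{1.5}$$

Here $\ell$ is the Lipschitz modulus of $F\colon V\rightrightarrows W$ up to lower-order terms, and $\gamma$ is the short-time gain of the linear equation. The theorem has the following consequences.

- If $V=X=W$ and $A=0$, then $\gamma=0$. We obtain [23, Theorem 7.1] with its compactness, SNC, normality, weak closedness, and Kadec assumptions removed. In infinite dimensions the convex hull in the adjoint inclusion is taken closed.
- In a Hilbert triple $V\subset H\subset V^*$, the conditions hold for $\dot x\in G(x,t)$ whenever $G\colon V\rightrightarrows V^*$ is Lipschitzian and strongly dissipative up to lower-order terms, in the sense of (6.4) and (6.5). No smallness is needed. An example is two-dimensional Navier-Stokes flow controlled by switching between Lipschitzian, strongly monotone, nonsmooth viscosity laws.
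- They hold for quasilinear inclusions $\dot x\in\mathcal A(x)x+G_0(x,t)$ with $\mathcal A$ locally Lipschitzian and $G_0$ Lipschitzian of lower order, provided that $\mathcal A$ has maximal regularity along the optimal arc.

We also show that (1.5) cannot be weakened to $\gamma\ell\le1$. Finally, the hypotheses of [23, Theorem 7.1] turn out to force $\dim X<\infty$, so the removal of the SNC assumption matters even when $A=0$.

When $F$ has the same order as $A$, Gronwall's lemma no longer bounds the adjoint arcs. Moreover, trajectories near the optimal one need not be uniformly close to it in $V$. We therefore do not discretize. We separate the argument of $F$ from the state and penalize their difference by the very expression that occurs in the Lipschitz condition. This choice produces the exact constant in (1.5).

Several ingredients are borrowed. Decoupling arguments of this kind go back to Clarke [3]; see also [13, 27]. The constraints are treated by Mordukhovich's metric approximations [19] and Ekeland's principle [8], as in [23]. Rapidly oscillating variations are standard in distributed control [15, 18]. The coercive case uses Zarantonello's reduction of strongly monotone operators to contractions [28].

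Section 2 introduces the solution concept and the standing assumptions. Section 3 collects tools of generalized differentiation and two lemmas on weak limits. Section 4 derives approximate optimality conditions and the estimate that ensures nontriviality. The main theorem is proved in Section 5 and applied in Section 6. Section 7 examines the gain and SNC assumptions.

Throughout, $q\in(1,\infty)$ is fixed, $q':=q/(q-1)$, and $\|\cdot\|_q$ is the norm of the relevant Bochner space $L^q$. We put

$$Z:=V\times W,\qquad\|(y,v)\|:=\|y\|_V+\|v\|_W,\qquad\mathcal X:=L^q(T;V)\cap C(T;X),$$

and give $\mathcal X$ the maximum of its two norms. Restriction of functionals yields $W^*\subset X^*\subset V^*$. The symbols $\chi_E$ and "clco" denote the characteristic function of $E$ and the closed convex hull.

## 2 The Bolza Problem for Unbounded Evolution Inclusions

We describe the linear equation $\dot x=A(t)x+h$, $x(a)=0$, by its solution operator $K$. This treats mild and strong solutions together.

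**(H1)** The operators $A(t)\colon D\to W$ are defined on a linear subspace $D\subset V$ that is dense in $W$, and $A(\cdot)w\in L^q(T;W)$ for all $w\in D$. The operator $K\colon L^q(T;W)\to\mathcal X$ is linear and bounded. It is *causal*: if $h=0$ a.e. on $[a,t]$, then $Kh=0$ on $[a,t]$. Moreover,

$$K\big(\dot g\,w-g\,A(\cdot)w\big)=g\,w\tag{2.1}$$

for every $w\in D$ and every Lipschitzian $g\colon T\to\mathbb R$ with $g(a)=0$. The free motion from $x_0$ is a given element $x^0\in\mathcal X$.

For an interval $I\subset T$ let

$$\gamma(I):=\sup\big\{\|Kh\|_{L^q(I;V)}\ \big|\ h=0\text{ off }I,\ \|h\|_q\le1\big\}.$$

The *short-time gain* is

$$\gamma:=\inf_{\tau>0}\ \sup_{|I|\le\tau}\gamma(I)\le\|K\|.$$

For example, let $V=X=W$ and let $A$ generate an arbitrary $C_0$-semigroup $S(\cdot)$. Then (H1) holds with $D=\operatorname{dom}A$, $x^0(t)=S(t-a)x_0$, and $(Kh)(t)=\int_a^tS(t-s)h(s)\,ds$. In this case $\gamma(I)=O(|I|)$, so $\gamma=0$. Parabolic examples with $V\ne W$ appear in Section 6.

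**Definition 2.1 (processes).** *For $v\in L^q(T;W)$ write $x[v]:=x^0+Kv$. A* PROCESS *for* (1.2) *is a pair $(x,v)$ with $x=x[v]$ and $v(t)\in F(x(t),t)$ a.e. It is* FEASIBLE *if* (1.3) *and* (1.4) *hold and the integrand in* (1.1) *is summable.*

**Definition 2.2 (intermediate local minimizers).** *A feasible process $\bar z=(\bar x,\bar v)$ is an* INTERMEDIATE LOCAL MINIMIZER *for $(P)$ if there is $\epsilon>0$ such that $J[\bar x,\bar v]\le J[x,v]$ for all feasible processes with $\|v-\bar v\|_q<\epsilon$.*

For $V=X=W$ and $A=0$ this is the notion of rank $q$ used in [20, 23]. Fix such a minimizer. Given $\delta>0$, put

$$U(t):=\{y\in V\mid\|y-\bar x(t)\|_X\le\delta\},\qquad\Gamma(t):=\{(y,v)\in Z\mid y\in U(t),\ v\in F(y,t)\}.$$

Measurability in $(z,t)$ refers to the product of the Borel and Lebesgue $\sigma$-algebras. We assume that the following hold for some numbers $\delta,\ell>0$ and $c\ge0$ and some nonnegative functions $\hat\kappa\in L^q(T)$ and $\hat\omega\in L^{q'}(T)$.

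**(H2)** The graph of $\Gamma$ is measurable. For a.e. $t$ and all $y,y'\in U(t)$, the set $F(y,t)$ is closed in $W$ and

$$\operatorname{dist}_W\big(v;F(y',t)\big)\le\ell\|y-y'\|_V+\kappa(y,v,t)\|y-y'\|_X\quad\text{for all }v\in F(y,t),\tag{2.2}$$

where $\kappa(z,t):=\hat\kappa(t)+c\|z\|$.

**(H3)** $\gamma\ell<1$.

**(H4)** The functions $\varphi_0,\dots,\varphi_{m+r}$ are Lipschitzian near $\bar x(b)$ in $X$. The function $\vartheta$ is measurable on the graph of $\Gamma$, and for a.e. $t$

$$|\vartheta(z,t)-\vartheta(z',t)|\le\big(\hat\omega(t)+c(\|z\|+\|z'\|)^{q-1}\big)\|z-z'\|\quad\text{for all }z,z'\in\Gamma(t).$$

No smallness is imposed on $\kappa$. Its growth in $v$ parallels the sub-Lipschitzian condition of [17], while its growth in $y$ accommodates convective and quasilinear terms. By (H2), the set $\Gamma(t)$ is closed in $Z$. It coincides with $\operatorname{gph}F(\cdot,t)$ near $\bar z(t)$.

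The adjoint equation is understood by transposition. Let

$$\mathcal Y:=L^{q'}(T;V^*)+L^1(T;X^*)\subset L^1(T;V^*).$$

**Definition 2.3 (adjoint arcs).** *Given $u\in\mathcal Y$ and $p_b\in X^*$, the* SOLUTION *to*

$$\dot p(t)+A(t)^*p(t)=u(t),\qquad p(b)=p_b,\tag{2.3}$$

*is the unique $p\in L^{q'}(T;W^*)$ such that*

$$\int_a^b\langle p,h\rangle\,dt=\langle p_b,(Kh)(b)\rangle-\int_a^b\langle u,Kh\rangle\,dt\quad\text{for all }h\in L^q(T;W).\tag{2.4}$$

The solution exists because the right-hand side of (2.4) is a bounded linear functional of $h$. Insert $h=\dot gw-gA(\cdot)w$ into (2.4), use (2.1) and Fubini's theorem, and let $\dot g$ range over $L^\infty(T)$. This gives, for every $w\in D$,

$$\langle p(t),w\rangle=\langle p_b,w\rangle+\int_t^b\big(\langle p(s),A(s)w\rangle-\langle u(s),w\rangle\big)\,ds\quad\text{a.e. }t\in T.\tag{2.5}$$

In the semigroup example, $p$ is the usual mild solution to (2.3).

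## 3 Generalized Differentiation and Weak Limits

Let $E$ be a separable reflexive space, and let $f\colon E\to(-\infty,\infty]$ be finite at $z$ and lower semicontinuous around it. For $\varepsilon\ge0$ set

$$\widehat\partial_\varepsilon f(z):=\Big\{\zeta\in E^*\ \Big|\ \liminf_{z'\to z}\frac{f(z')-f(z)-\langle\zeta,z'-z\rangle}{\|z'-z\|}\ge-\varepsilon\Big\}.$$

The *limiting subdifferential* $\partial f(z)$ consists of all weak limits of sequences $\zeta_k\in\widehat\partial_{\varepsilon_k}f(z_k)$ with $\varepsilon_k\to0$, $z_k\to z$, and $f(z_k)\to f(z)$. Let $\iota_\Omega$ equal $0$ on $\Omega$ and $\infty$ elsewhere. The *normal cone* and the *coderivative* are

$$N(z;\Omega):=\partial\iota_\Omega(z),\qquad D^*F(y,v)(v^*):=\{u\mid(u,-v^*)\in N((y,v);\operatorname{gph}F)\}.$$

These limiting constructions are unchanged by equivalent renorming. We use three known facts.

**(F1)** If $\zeta\in\widehat\partial_\varepsilon f(z)$ and $\nu>0$, there are $z'$ and $\zeta'\in\widehat\partial_0f(z')$ with $\|z'-z\|\le\nu$, $|f(z')-f(z)|\le\nu$, and $\|\zeta'-\zeta\|\le\varepsilon+\nu$. Hence the above definitions agree with those in [23]. Also, $\partial(f_1+f)(z)\subset\partial f_1(z)+\partial f(z)$ if $f_1$ is Lipschitzian near $z$. See [21, Theorems 2.33 and 2.34].

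**(F2)** For each $\nu>0$ there is a norm $|\cdot|$ on $E$ that is Fréchet differentiable off the origin and satisfies $\|\cdot\|\le|\cdot|\le(1+\nu)\|\cdot\|$. To obtain it, add to the squared dual norm a small multiple of a squared locally uniformly rotund norm, pass to the predual norm, and rescale; see [6, Chapter II].

**(F3)** Every uniformly integrable sequence in $L^1(T;E)$ has a weakly convergent subsequence [7, Theorem IV.2.1].

The first lemma shows that (H1) alone makes $K$ average out rapid switching.

**Lemma 3.1 (averaging of scalar oscillations).** *Assume* (H1). *If $g_n\to0$ weakly$^*$ in $L^\infty(T)$ and $h\in L^q(T;W)$, then $K(g_nh)\to0$ in the norm of $\mathcal X$.*

**Proof.** The sequence $\{g_n\}$ is bounded, and the functions $\chi_Bw$ with $B$ measurable and $w\in D$ span a dense subspace of $L^q(T;W)$. So it suffices to take $h=\chi_Bw$. The functions $G_n(t):=\int_a^tg_n\chi_B\,ds$ are equi-Lipschitzian and tend to zero pointwise, hence uniformly. By (2.1),

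$$K(g_n\chi_Bw)=G_nw+K\big(G_nA(\cdot)w\big),$$

and both terms tend to zero in $\mathcal X$. $\triangle$

The second lemma is a variant of the infinite-dimensional Fatou lemmas; cf. [14]. We prove the form that we need, in which no pointwise bound is assumed.

**Lemma 3.2 (pointwise description of weak limits).** *Let $u_k\to u$ weakly in $L^1(T;E)$, and let $\|u_k(t)\|\le M_k(t)$, where $\{M_k\}$ is uniformly integrable. Denote by $C(t)$ the set of weak limits of those subsequences of $\{u_k(t)\}$ along which $M_k(t)$ is bounded. Then $C(t)\ne\emptyset$ and $u(t)\in\operatorname{clco}C(t)$ for a.e. $t$.*

**Proof.** For $R\in\mathbb N$ let $\chi_k^R$ be the characteristic function of $\{M_k\le R\}$. Passing to a subsequence only decreases $C(t)$. By a diagonal argument we may thus suppose that, for every $R$,

$$(\chi_k^Ru_k,\chi_k^R)\to(u^R,\chi^R)\quad\text{weakly in }L^2(T;E\times\mathbb R).$$

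Weak lower semicontinuity of the norm and uniform integrability give

$$\|u-u^R\|_1+\|1-\chi^R\|_1\le\sup_k\int_{\{M_k>R\}}(1+M_k)\,dt\to0\quad\text{as }R\to\infty.$$

Hence $(u^R,\chi^R)\to(u,1)$ a.e. along some sequence $R\to\infty$.

Fix $R$. By Mazur's theorem, suitable convex combinations of the tails of $\{(\chi_k^Ru_k,\chi_k^R)\}$ converge a.e. to $(u^R,\chi^R)$. Divide the first component by the second. For a.e. $t$ with $\chi^R(t)>0$ we get

$$\frac{u^R(t)}{\chi^R(t)}\in\operatorname{clco}\{u_k(t)\mid k\ge n,\ M_k(t)\le R\}\quad\text{for every }n.$$

For $e^*\in E^*$, the value of $e^*$ at this quotient is therefore at most the upper limit of $\langle e^*,u_k(t)\rangle$ over the indices with $M_k(t)\le R$. By reflexivity, that upper limit is the value of $e^*$ at some point of $C(t)$. The separation theorem now gives $u^R(t)/\chi^R(t)\in\operatorname{clco}C(t)$. Letting $R\to\infty$ along the chosen sequence completes the proof. $\triangle$

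## 4 Optimality Conditions for Decoupled Problems

In this section (H1)–(H4) are in force. We begin with normalizations that do not affect the statement of Theorem 5.1.

By (F2), replace the norms of $V$ and $X$ by slightly larger Fréchet differentiable ones. Assumptions (H2) and (H4) persist with the same $\ell$. The gain increases by a factor arbitrarily close to one, so (H3) persists too. Denote the derivatives of the two norms by $j_V$ and $j_X$, and put $j_V(0)=j_X(0)=0$. Off the origin these mappings are continuous and have values of norm one.

Choose $\sigma$ with $\gamma\ell<\sigma<1$ and put $C_0:=1+1/\ell$. Decrease $\delta$ so that

$$\sigma_1:=1-2c\delta C_0>\sigma\tag{4.1}$$

and all $\varphi_i$ have a common Lipschitz constant $L$ on the closed $\delta$-ball about $\bar x(b)$. Fix $R_0\in(0,\epsilon)$ with $\|K\|R_0\le\delta$.

For $z=(y,v)\in Z$, $z'\in Z$, and $x\in V$ define

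$$\pi(z,x,t):=\ell\|x-y\|_V+\kappa(z,t)\|x-y\|_X,$$

$$d_t(z,z'):=\|z-z'\|+\big|\,\|z-\bar z(t)\|^q-\|z'-\bar z(t)\|^q\big|.$$

The function $\pi$ measures the discrepancy between the state and the argument of $F$. The integral of $d_t$ will serve as a metric. It controls convergence in $L^q$, yet it charges an oscillating variation of density $\rho$ only $O(\rho)$.

**Theorem 4.1 (approximate conditions in pointwise form).** *There are numbers $\eta_k\downarrow0$ and $\theta_k>0$, selections $z_k=(y_k,v_k)\in L^q(T;Z)$ of $\Gamma$, points $\xi_k\in X$, and multipliers $\lambda_k\in\mathbb R^{m+r+1}$ and $p_{bk}\in X^*$ with the following properties. Put*

$$x_k:=x[v_k],\quad\kappa_k(t):=\kappa(z_k(t),t),\quad\pi_k(t):=\pi(z_k(t),x_k(t),t),\quad\mu_k:=(\pi_k/\theta_k)^{q-1},$$

$$u_k:=\ell\mu_k\,j_V(x_k-y_k)+\kappa_k\mu_k\,j_X(x_k-y_k)\in\mathcal Y,\tag{4.2}$$

*and let $p_k$ solve* (2.3) *with data $(u_k,p_{bk})$. Then:*

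**(i)** *$z_k\to\bar z$ in $L^q(T;Z)$, $\xi_k\to\bar x(b)$, and $x_k(t)\in U(t)$ a.e.*

**(ii)** *$\lambda_{ik}\ge0$ for $i\le m$, and $\lambda_{ik}=0$ if $1\le i\le m$ and $\varphi_i(\xi_k)<0$. Moreover,*

$$\sum_{i=0}^{m+r}|\lambda_{ik}|^{q'}+\|p_{bk}\|^{q'}+\|\mu_k\|_{q'}^{q'}=1.\tag{4.3}$$

**(iii)** *$-p_{bk}\in\widehat\partial_{\eta_k}\big(\sum_i\lambda_{ik}\varphi_i\big)(\xi_k)$.*

**(iv)** *For a.e. $t$, the point $z_k(t)$ minimizes over $z=(y,v)\in\Gamma(t)$ the function*

$$H_k(z,t):=\lambda_{0k}\vartheta(z,t)-\langle p_k(t),v\rangle+\frac{\pi(z,x_k(t),t)^q}{q\theta_k^{q-1}}+\eta_kd_t(z,z_k(t)).\tag{4.4}$$

**Proof.** *Step 1: the decoupled problem.* Let $\mathcal M$ consist of the pairs $(z,\xi)$ in which $z=(y,v)$ is an $L^q$-selection of $\Gamma$, $\|z-\bar z\|_q\le R_0$, and $\|\xi-\bar x(b)\|_X\le\delta$. Give it the metric

$$d\big((z,\xi),(z',\xi')\big):=\|\xi-\xi'\|_X+\int_a^bd_t(z(t),z'(t))\,dt.$$

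If $(z^n,\xi^n)$ is a Cauchy sequence, then both $z^n$ and $\|z^n-\bar z\|^q$ converge in $L^1$. Along a subsequence they converge a.e., and the second has a summable majorant. Since $\Gamma(t)$ is closed, $\mathcal M$ is complete. The same argument shows that $d$-convergence implies convergence of $z^n$ in $L^q$.

For an $L^q$-selection $z$ of $\Gamma$ and $x\in\mathcal X$, put

$$\Pi(z,x):=\int_a^b\pi(z(t),x(t),t)^q\,dt.$$

This is finite because $\|x(t)-y(t)\|_X$ is bounded. Minkowski's inequality gives

$$\big|\Pi(z,x)^{1/q}-\Pi(z,x')^{1/q}\big|\le\big(\ell+\|\kappa(z(\cdot),\cdot)\|_q\big)\|x-x'\|_{\mathcal X}.\tag{4.5}$$

Take $\eta=\eta_k\downarrow0$ with $\eta<\min\{R_0^q,\delta\}$, and define on $\mathcal M$

$$a_0:=\Big(\varphi_0(\xi)+\int_a^b\vartheta(z(t),t)\,dt-J[\bar x,\bar v]+\eta^2\Big)^+,$$

$$a_i:=\varphi_i(\xi)^+\quad(1\le i\le m),\qquad a_i:=\varphi_i(\xi)\quad(m<i\le m+r),$$

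$$\Theta(z,\xi):=\Big[\sum_{i=0}^{m+r}|a_i|^q+\|x[v](b)-\xi\|_X^q+\Pi(z,x[v])\Big]^{1/q}.$$

By (H4), (4.5), and dominated convergence along subsequences, $\Theta$ is continuous on $\mathcal M$.

The function $\Theta$ is strictly positive. Indeed, $\Theta(z,\xi)=0$ would give $y=x[v]$ and $\xi=x[v](b)$. Then $(x[v],v)$ would be a feasible process with $\|v-\bar v\|_q<\epsilon$ and cost at most $J[\bar x,\bar v]-\eta^2$, which is impossible.

Since $\Theta(\bar z,\bar x(b))=\eta^2$, Ekeland's principle provides $(z_k,\xi_k)\in\mathcal M$ within distance $\eta$ of $(\bar z,\bar x(b))$ such that

$$\Theta(z,\xi)+\eta\,d\big((z,\xi),(z_k,\xi_k)\big)\ge\Theta(z_k,\xi_k)=:\theta_k>0\quad\text{on }\mathcal M.\tag{4.6}$$

In particular, $\|z_k-\bar z\|_q^q\le\eta<R_0^q$ and $\|\xi_k-\bar x(b)\|_X\le\eta<\delta$. Together with $\|K\|R_0\le\delta$, this proves (i).

*Step 2: multipliers.* With $a_i$ evaluated at $(z_k,\xi_k)$, set

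$$\lambda_{ik}:=\operatorname{sign}(a_i)\Big(\frac{|a_i|}{\theta_k}\Big)^{q-1},\qquad p_{bk}:=-\Big(\frac{\|x_k(b)-\xi_k\|_X}{\theta_k}\Big)^{q-1}j_X(x_k(b)-\xi_k).$$

Then (ii) follows from $(q-1)q'=q$. Also $u_k\in\mathcal Y$, since $\mu_k\in L^{q'}$ and $\kappa_k\in L^q$.

The functions $(s^+)^q$, $|s|^q$, and $\|\cdot\|_X^q$ are Fréchet differentiable, and the $\varphi_i$ are Lipschitzian. Therefore

$$\Theta(z_k,\xi)-\theta_k=\sum_i\lambda_{ik}\big(\varphi_i(\xi)-\varphi_i(\xi_k)\big)+\langle p_{bk},\xi-\xi_k\rangle+o(\|\xi-\xi_k\|_X),$$

and (iii) follows from (4.6).

*Step 3: oscillating variations.* Fix $k$ and any $L^q$-selection $z=(y,v)$ of $\Gamma$, and put $\zeta:=K(v-v_k)$. Let $\rho\in(0,1)$. Divide $T$ into $n$ equal intervals, and let $E_n$ be the union of their initial parts of relative length $\rho$. Then $\chi_{E_n}\to\rho$ weakly$^*$ in $L^\infty(T)$. Define the selections

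$$z^n=(y^n,v^n):=z_k+\chi_{E_n}(z-z_k).$$

We have $\|z^n-\bar z\|_q^q\to(1-\rho)\|z_k-\bar z\|_q^q+\rho\|z-\bar z\|_q^q$. So if $\rho$ is small, then $(z^n,\xi_k)\in\mathcal M$ for all large $n$. As $n\to\infty$,

$$\int_a^b\big(\vartheta(z^n,t)-\vartheta(z_k,t)\big)dt\to\rho\int_a^b\big(\vartheta(z,t)-\vartheta(z_k,t)\big)dt,\qquad\int_a^bd_t(z^n,z_k)\,dt\to\rho\int_a^bd_t(z,z_k)\,dt.$$

Lemma 3.1 gives $x[v^n]\to x_k+\rho\zeta$ in $\mathcal X$. Hence, by (4.5),

$$\Pi(z^n,x[v^n])\to(1-\rho)\Pi(z_k,x_k+\rho\zeta)+\rho\,\Pi(z,x_k+\rho\zeta).$$

As $\rho\downarrow0$, the last expression equals

$$\Pi(z_k,x_k)+\rho\Big[\Pi(z,x_k)-\Pi(z_k,x_k)+q\theta_k^{q-1}\int_a^b\langle u_k,\zeta\rangle\,dt\Big]+o(\rho).$$

Here differentiation under the integral sign is justified by dominated convergence, because $\pi_k$ and $\ell\|\zeta\|_V+\kappa_k\|\zeta\|_X$ belong to $L^q(T)$.

Insert $(z^n,\xi_k)$ into (4.6) and let $n\to\infty$. Then divide by $\rho$ and let $\rho\downarrow0$. We obtain

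$$\begin{aligned}0\le{}&\lambda_{0k}\int_a^b\big(\vartheta(z,t)-\vartheta(z_k,t)\big)dt+\frac{\Pi(z,x_k)-\Pi(z_k,x_k)}{q\theta_k^{q-1}}+\eta_k\int_a^bd_t(z,z_k)\,dt\\&+\int_a^b\langle u_k,\zeta\rangle\,dt-\langle p_{bk},\zeta(b)\rangle.\end{aligned}$$

By (2.4), the second line equals $-\int_a^b\langle p_k,v-v_k\rangle\,dt$. Thus

$$\int_a^bH_k(z(t),t)\,dt\ge\int_a^bH_k(z_k(t),t)\,dt\quad\text{for every }L^q\text{-selection }z\text{ of }\Gamma.\tag{4.7}$$

*Step 4: localization in time.* The set

$$\{(z,t)\mid z\in\Gamma(t),\ H_k(z,t)<H_k(z_k(t),t)\}$$

is measurable. By the projection and selection theorems [2, Theorems III.22 and III.23], its projection onto $T$ is measurable and carries a measurable selection. If the projection had positive measure, the selection would be bounded on a subset of positive measure. Substituting it for $z_k$ on that subset would contradict (4.7). This proves (iv). $\triangle$

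The normalization (4.3) does not by itself prevent $\lambda_k\to0$. The next lemma rules this out, and it is the only step that needs (H3). Put $|\lambda|:=\sum_i|\lambda_i|$ and

$$\omega_k(t):=\hat\omega(t)+c\big(2\|z_k(t)\|+1\big)^{q-1}+1+q\big(\|z_k(t)-\bar z(t)\|+1\big)^{q-1}.$$

The sequence $\{\omega_k\}$ is bounded in $L^{q'}(T)$. For $z\in\Gamma(t)$ with $\|z-z_k(t)\|\le1$ we have

$$|\vartheta(z,t)-\vartheta(z_k(t),t)|+d_t(z,z_k(t))\le\omega_k(t)\|z-z_k(t)\|.\tag{4.8}$$

**Lemma 4.2 (estimate of the adjoint variables).** *There is $C>0$ such that, for all large $k$,*

$$\|p_{bk}\|+\|\mu_k\|_{q'}+\|p_k\|_{q'}\le C\big(|\lambda_k|+\eta_k\big).$$

**Proof.** Theorem 4.1(iii) gives $\|p_{bk}\|\le L|\lambda_k|+\eta_k$. We claim that

$$\sigma_1\mu_k(t)\le\|p_k(t)\|_{W^*}+C_0(\lambda_{0k}+\eta_k)\omega_k(t)\quad\text{a.e. }t\in T.\tag{4.9}$$

Only points with $\pi_k(t)>0$ need be considered. Fix one at which (H2), (4.8), and Theorem 4.1(iv) apply, and omit $t$ from the notation.

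For $s\in(0,1)$, the point $y^s:=y_k+s(x_k-y_k)$ lies in the convex set $U$. By (2.2), $\operatorname{dist}(v_k;F(y^s))\le s\pi_k$. Choose $v^s\in F(y^s)$ with $\|v^s-v_k\|_W\le(s+s^2)\pi_k$. Then $z^s:=(y^s,v^s)\in\Gamma$ and

$$\|z^s-z_k\|\le C_0(s+s^2)\pi_k.$$

Since $x_k-y^s=(1-s)(x_k-y_k)$ and $\|x_k-y_k\|_X\le2\delta$, we get

$$\pi(z^s,x_k)\le(1-s)\big(\pi_k+2c\delta\|z^s-z_k\|\big)\le\pi_k\big(1-\sigma_1s+O(s^2)\big).$$

Minimality of $z_k$ and (4.8) now give

$$0\le H_k(z^s)-H_k(z_k)\le s\pi_k\big[C_0(\lambda_{0k}+\eta_k)\omega_k+\|p_k\|_{W^*}-\sigma_1\mu_k\big]+o(s),$$

which proves (4.9).

Next, $\gamma\ell<\sigma$ and $\kappa_k\to\kappa(\bar z(\cdot),\cdot)$ in $L^q(T)$. Hence $T$ can be divided into consecutive intervals $I_1,\dots,I_n$, independent of $k$, such that for large $k$

$$\ell\gamma(I_j)+\|K\|\,\|\kappa_k\|_{L^q(I_j)}\le\sigma,\qquad j=1,\dots,n.$$

Let $h$ vanish off $I_j$, with $\|h\|_q\le1$. By causality, $Kh$ vanishes on the preceding intervals. By (4.2),

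$$|\langle u_k,Kh\rangle|\le\mu_k\big(\ell\|Kh\|_V+\kappa_k\|Kh\|_X\big)\quad\text{a.e.}$$

Apply Hölder's inequality in (2.4) on each interval and take the supremum over $h$. With a constant $C_1$ independent of $k$, this yields

$$\|p_k\|_{L^{q'}(I_j;W^*)}\le\|K\|\,\|p_{bk}\|+\sigma\|\mu_k\|_{L^{q'}(I_j)}+C_1\sum_{i>j}\|\mu_k\|_{L^{q'}(I_i)}.\tag{4.10}$$

Combining (4.9) and (4.10), we find a constant $C_2$ such that

$$(\sigma_1-\sigma)\|\mu_k\|_{L^{q'}(I_j)}\le C_2\big(|\lambda_k|+\eta_k\big)+C_1\sum_{i>j}\|\mu_k\|_{L^{q'}(I_i)}.$$

In view of (4.1), induction from $j=n$ down to $j=1$ gives the bound for $\mu_k$. The bound for $p_k$ then follows from (4.10). $\triangle$

## 5 Euler-Lagrange and Maximum Conditions for Unbounded Inclusions

We now pass to the limit in Theorem 4.1. Both the Euler-Lagrange inclusion and the maximum condition come from the single pointwise minimization (4.4), so they hold with the same adjoint arc.

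**Theorem 5.1 (necessary conditions under the small-gain assumption).** *Let $V\subset X\subset W$ be separable and reflexive with continuous and dense embeddings, and let $(\bar x,\bar v)$ be an intermediate local minimizer for $(P)$ under* (H1)–(H4). *Then there are $0\ne(\lambda_0,\dots,\lambda_{m+r})\in\mathbb R^{m+r+1}$, $p_b\in X^*$, and $u\in\mathcal Y$ such that, with $p\in L^{q'}(T;W^*)$ denoting the solution to $\dot p+A(t)^*p=u$, $p(b)=p_b$, the following hold:*

*—the sign and complementary slackness conditions*

$$\lambda_i\ge0\quad(i=0,\dots,m),\qquad\lambda_i\varphi_i(\bar x(b))=0\quad(i=1,\dots,m);\tag{5.1}$$

*—the extended Euler-Lagrange inclusion, for a.e. $t\in T$,*

$$u(t)\in\operatorname{clco}\Big\{y^*\in V^*\ \Big|\ (y^*,p(t))\in\partial\big(\lambda_0\vartheta(\cdot,t)+\iota_{\operatorname{gph}F(\cdot,t)}\big)(\bar x(t),\bar v(t))\Big\};\tag{5.2}$$

*—the Weierstrass-Pontryagin maximum condition, for a.e. $t\in T$,*

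$$\langle p(t),\bar v(t)\rangle-\lambda_0\vartheta(\bar x(t),\bar v(t),t)=\max_{v\in F(\bar x(t),t)}\big\{\langle p(t),v\rangle-\lambda_0\vartheta(\bar x(t),v,t)\big\};\tag{5.3}$$

*—the transversality inclusion*

$$-p_b\in\partial\Big(\sum_{i=0}^{m+r}\lambda_i\varphi_i\Big)(\bar x(b)).\tag{5.4}$$

*The subdifferential in* (5.2) *is taken in $V\times W$, and the one in* (5.4) *in $X$.*

**Proof.** *Step 1: convergence of the multipliers.* Take the sequences from Theorem 4.1. By (4.3) and Lemma 4.2 we may suppose that $\lambda_k\to\lambda$, that $p_{bk}\to p_b$ weakly in $X^*$, and that $p_k\to p$ weakly in $L^{q'}(T;W^*)$. If $\lambda=0$, Lemma 4.2 would make the left-hand side of (4.3) tend to zero. Hence $\lambda\ne0$. Theorem 4.1(ii) gives (5.1). Theorem 4.1(iii) gives

$$-p_{bk}\in\widehat\partial_{\eta_k+L|\lambda_k-\lambda|}\Big(\sum_i\lambda_i\varphi_i\Big)(\xi_k),$$

and (5.4) follows.

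The first summands in (4.2) are bounded in $L^{q'}(T;V^*)$. The second summands are uniformly integrable in $L^1(T;X^*)$, because

$$\int_B\kappa_k\mu_k\,dt\le\|\kappa_k\|_{L^q(B)}$$

for measurable $B\subset T$ and $\{\kappa_k\}$ converges in $L^q(T)$. By reflexivity and (F3), we may suppose that both converge weakly in their respective spaces. Let $u\in\mathcal Y$ be the sum of the two limits. Then $u_k\to u$ weakly in $L^1(T;V^*)$, and (2.4) passes to the limit. So $p$ solves (2.3).

*Step 2: pointwise convergence.* Choose a countable set $D_0\subset D$ that is dense in $W$. Formula (2.5), applied to $p_k$ and $p$, shows that for a.e. $t$

$$\langle p_k(t),w\rangle\to\langle p(t),w\rangle\quad\text{for all }w\in D_0.\tag{5.5}$$

Since $z_k\to\bar z$ in $L^q$ and $x_k\to\bar x$ in $\mathcal X$, we may also suppose that for a.e. $t$

$$z_k(t)\to\bar z(t)\ \text{ in }Z,\qquad x_k(t)\to\bar x(t)\ \text{ in }V,\qquad\text{and hence}\quad\pi_k(t)\to0.\tag{5.6}$$

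Apply Lemma 3.2 in $E=V^*$ with the uniformly integrable functions

$$M_k(t):=\|u_k(t)\|_{V^*}+\mu_k(t)+\|p_k(t)\|_{W^*}.$$

Fix $t$ outside all the exceptional null sets encountered so far, and take any $y^*\in C(t)$. Along a subsequence, which may depend on $t$ and $y^*$, the numbers $M_k(t)$ are bounded and $u_k(t)\to y^*$ weakly in $V^*$. By (5.5) and this bound, $p_k(t)\to p(t)$ weakly in $W^*$ along the same subsequence. We work with this subsequence from now on and omit $t$.

*Step 3: the Euler-Lagrange inclusion.* Put $e_k:=x_k-y_k$. If $e_k\ne0$, differentiability of the two norms gives, as $z=(y,v)\to z_k$,

$$\pi(z,x_k)\le\pi_k-\langle\ell j_V(e_k)+\kappa_kj_X(e_k),y-y_k\rangle+c\|e_k\|_X\|z-z_k\|+o(\|z-z_k\|).$$

Consequently,

$$\frac{\pi(z,x_k)^q-\pi_k^q}{q\theta_k^{q-1}}\le-\langle u_k,y-y_k\rangle+c\mu_k\|e_k\|_X\|z-z_k\|+o(\|z-z_k\|).\tag{5.7}$$

If $e_k=0$, then $u_k=0$ and the left-hand side of (5.7) is $O(\|z-z_k\|^q)$. So (5.7) holds in this case too.

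For large $k$, the sets $\Gamma$ and $\operatorname{gph}F$ coincide near $z_k$. Theorem 4.1(iv), (4.8), and (5.7) therefore imply

$$(u_k,p_k)\in\widehat\partial_{\varepsilon_k}\big(\lambda_0\vartheta+\iota_{\operatorname{gph}F}\big)(z_k),\qquad\varepsilon_k:=c\mu_k\|e_k\|_X+\big(\eta_k+|\lambda_{0k}-\lambda_0|\big)\omega_k.$$

The numbers $\mu_k$ and $\omega_k$ are bounded, so $\varepsilon_k\to0$ by (5.6). Also $\vartheta(z_k)\to\vartheta(\bar z)$. Thus

$$(y^*,p)\in\partial\big(\lambda_0\vartheta+\iota_{\operatorname{gph}F}\big)(\bar z).$$

This holds for every $y^*\in C(t)$, and $u(t)\in\operatorname{clco}C(t)$. Hence (5.2) is proved.

*Step 4: the maximum condition.* At least one subsequence as in Step 2 exists, since $C(t)\ne\emptyset$. Take any $v\in F(\bar x)$. By (2.2) and (5.6), there are $v_k'\in F(y_k)$ with $v_k'\to v$. Put $z_k':=(y_k,v_k')\in\Gamma$.

The numbers $\kappa(z_k')$ are bounded, and $V$ is continuously embedded in $X$. Hence $\pi(z_k',x_k)\le C\pi_k$ with $C$ independent of $k$, and

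$$\frac{\pi(z_k',x_k)^q}{\theta_k^{q-1}}\le C^q\mu_k\pi_k\to0.$$

Likewise $\pi_k^q/\theta_k^{q-1}\to0$ and $\eta_kd_t(z_k',z_k)\to0$. Passing to the limit in $H_k(z_k)\le H_k(z_k')$, we obtain

$$\lambda_0\vartheta(\bar x,\bar v)-\langle p,\bar v\rangle\le\lambda_0\vartheta(\bar x,v)-\langle p,v\rangle.$$

This is (5.3). $\triangle$

If $\vartheta(\cdot,t)$ is Lipschitzian on a full neighborhood of $\bar z(t)$, then (F1) allows us to replace the subdifferential in (5.2) by

$$\lambda_0\partial\vartheta(\bar z(t),t)+N\big(\bar z(t);\operatorname{gph}F(\cdot,t)\big).$$

For the Mayer problem, (5.2) reads

$$\dot p(t)+A(t)^*p(t)\in\operatorname{clco}D^*F(\cdot,t)(\bar x(t),\bar v(t))(-p(t)).$$

By (F1) again, (5.4) implies the transversality inclusion (6.4) of [23] with multipliers $|\lambda_i|$.

## 6 Lipschitzian, Coercive, and Quasilinear Inclusions

For strong solutions, the linear part is only an auxiliary device and disappears from the conclusions. Suppose that

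$$\mathcal W:=L^q(T;V)\cap W^{1,q}(T;W)$$

is continuously embedded in $C(T;X)$. Given $G\colon V\times T\rightrightarrows W$, let $(P_G)$ be the problem of minimizing $J[x,\dot x]$ over $x\in\mathcal W$ subject to (1.3), (1.4), and

$$\dot x(t)\in G(x(t),t)\ \text{ a.e. }t\in T,\qquad x(a)=x_0.\tag{6.1}$$

In this section $\bar x$ is a local minimizer for $(P_G)$ in the norm of $\mathcal W$, and (H4) is assumed with $G$ in place of $F$.

A bounded, strongly measurable family $A(t)\in\mathcal L(V,W)$ is said to have *maximal regularity* if the following holds. For every $b'\in(a,b]$ and $h\in L^q([a,b'];W)$, the problem $\dot x=A(t)x+h$, $x(a)=0$, has exactly one solution in $L^q([a,b'];V)\cap W^{1,q}([a,b'];W)$.

**Theorem 6.1 (intrinsic form of the conditions).** *Suppose that, for some family $A(\cdot)$ with maximal regularity, the mapping $F(y,t):=G(y,t)-A(t)y$ satisfies* (H2) *and* (H3). *Then there are $\lambda\ne0$ and $p\in L^{q'}(T;W^*)\cap W^{1,1}(T;V^*)$ such that* (5.1) *holds,* (5.4) *holds with $p_b=p(b)$, and for a.e. $t$*

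$$\dot p(t)\in\operatorname{clco}\Big\{y^*\in V^*\ \Big|\ (y^*,p(t))\in\partial\big(\lambda_0\vartheta(\cdot,t)+\iota_{\operatorname{gph}G(\cdot,t)}\big)(\bar x(t),\dot{\bar x}(t))\Big\},\tag{6.2}$$

$$\dot{\bar x}(t)\ \text{ maximizes }\ \langle p(t),w\rangle-\lambda_0\vartheta(\bar x(t),w,t)\ \text{ over }w\in G(\bar x(t),t).\tag{6.3}$$

**Proof.** The solution operator $K\colon L^q(T;W)\to\mathcal W$ is bounded by the inverse mapping theorem. Uniqueness shows that it is causal and satisfies (2.1) with $D=V$. Put $\bar v:=\dot{\bar x}-A\bar x$ and $x^0:=\bar x-K\bar v$. Then $x\mapsto(x,\dot x-Ax)$ identifies the solutions to (6.1) with the processes for (1.2).

The isomorphisms $Q_t(y,v):=(y,v+A(t)y)$ of $Z$ are uniformly bounded and map $\operatorname{gph}F(\cdot,t)$ onto $\operatorname{gph}G(\cdot,t)$. So Theorem 5.1 applies with the integrand $\vartheta(Q_tz,t)$. By (2.5) and separability of $V$, the arc $p$ has a representative in $W^{1,1}(T;V^*)$ with $p(b)=p_b$ and $\dot p=u-A^*p$. The definition of the subdifferential gives

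$$(y^*,p)\in\partial(f\circ Q_t)(z)\iff\big(y^*-A(t)^*p,\,p\big)\in\partial f(Q_tz).$$

Thus (5.2) and (5.3) become (6.2) and (6.3). $\triangle$

**Corollary 6.2 (Lipschitzian inclusions).** *Let $V=X=W$. Suppose that $G=G(x)$ has nonempty closed values and is Lipschitzian in the Hausdorff distance on an open set containing $\bar x(T)$. Then the conclusions of Theorem 6.1 hold.*

**Proof.** Take $A=0$, so that $\gamma=0$. Since $\bar x(T)$ is compact, (H2) holds for small $\delta$. $\triangle$

An intermediate local minimizer in the sense of [23] is a local minimizer in $\mathcal W$ once $q$ exceeds its rank. So Corollary 6.2 applies under the hypotheses of [23, Theorem 7.1]. That theorem also asserts that the closure in the adjoint inclusion is redundant, which we recover in Section 7. The separate result [23, Theorem 6.1] on relaxed minimizers admits some nonseparable and nonreflexive spaces, and these are not treated here.

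We next consider inclusions with no distinguished linear part.

**Corollary 6.3 (coercive inclusions).** *Let $V\subset H\subset V^*$ be a Gelfand triple of separable Hilbert spaces, and let $X=H$, $W=V^*$, and $q=2$. Suppose that $G$ has a measurable graph and closed values. Let $\alpha,M>0$, and let $U$ and $\kappa$ be as in Section 2. Assume that for a.e. $t$, all $y,y'\in U(t)$, and every $w\in G(y,t)$, there is $w'\in G(y',t)$ with*

$$\|w-w'\|_{V^*}\le M\|y-y'\|_V+\kappa(y,w,t)\|y-y'\|_H,\tag{6.4}$$

$$\langle w-w',y-y'\rangle\le-\alpha\|y-y'\|_V^2+\kappa(y,w,t)^2\|y-y'\|_H^2.\tag{6.5}$$

*Then the conclusions of Theorem 6.1 hold, with $p\in L^2(T;V)\cap W^{1,1}(T;V^*)$.*

**Proof.** Let $\Lambda\colon V\to V^*$ be the Riesz isometry. Choose $\beta\ge\max\{2\alpha,2M^2/\alpha\}$ and put $A:=-\beta\Lambda$. By Lions' theory [16, Chapter III], $\mathcal W$ embeds in $C(T;H)$ and $A$ has maximal regularity. For $x=Kh$ we have the energy identity

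$$\tfrac12\|x(b)\|_H^2+\beta\int_a^b\|x\|_V^2\,dt=\int_a^b\langle h,x\rangle\,dt,$$

which gives $\gamma\le1/\beta$.

For $w,w'$ as in the statement, put $v:=w+\beta\Lambda y$, $v':=w'+\beta\Lambda y'$, and $e:=y-y'$. Then

$$\begin{aligned}\|v-v'\|_{V^*}^2&=\|w-w'\|_{V^*}^2+2\beta\langle w-w',e\rangle+\beta^2\|e\|_V^2\\&\le(\beta^2-\alpha\beta)\|e\|_V^2+(2+2\beta)\kappa(y,w,t)^2\|e\|_H^2.\end{aligned}$$

Also $\|(y,w)\|\le(1+\beta)\|(y,v)\|$. Hence $F=G+\beta\Lambda$ satisfies (H2) with $\ell:=\sqrt{\beta^2-\alpha\beta}<\beta$ and larger $\hat\kappa$ and $c$. Thus $\gamma\ell<1$, and Theorem 6.1 applies. $\triangle$

**Example 6.4 (switching between nonsmooth viscosity laws).** Let $\Omega\subset\mathbb R^2$ be a bounded domain. Let $V$ and $H$ be the closures of the smooth, compactly supported, divergence-free fields in $H_0^1$ and $L^2$, respectively. Write $\mathbf Dy$ for the symmetric gradient. Let $S_1,\dots,S_n$ be Lipschitzian and strongly monotone mappings of the space of symmetric matrices into itself, and let $\mathcal C\subset V^*$ be any nonempty closed set of forces. Define

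$$\langle G_i(y),e\rangle:=-\int_\Omega S_i(\mathbf Dy):\mathbf De,\qquad\langle B(y,y'),e\rangle:=\int_\Omega(y\cdot\nabla)y'\cdot e,$$

$$G(y):=\{G_1(y),\dots,G_n(y)\}-B(y,y)+\mathcal C.$$

The graph of $G$ is closed. By Korn's inequality, each $G_i$ satisfies (6.4) and (6.5) with $\kappa=0$. For $e=y-y'$ we have

$$B(y,y)-B(y',y')=B(y,e)+B(e,y)-B(e,e).$$

Recall that $\|B(y,e)\|_{V^*}\le C\|y\|_{L^4}\|e\|_{L^4}$, that $\langle B(y,e),e\rangle=0$, and that $\|e\|_{L^4}^2\le C\|e\|_H\|e\|_V$. On sets bounded in $H$ these facts give

$$\|B(y,y)-B(y',y')\|_{V^*}\le C\big(\|e\|_V+\|y\|_V\|e\|_H\big),$$

$$|\langle B(y,y)-B(y',y'),e\rangle|\le C\|y\|_V\|e\|_H\|e\|_V.$$

Given $w\in G(y)$, choose $w'\in G(y')$ with the same index and the same force. Young's inequality then yields (6.4) and (6.5). So Corollary 6.3 applies to this system in the class of weak solutions.

**Corollary 6.5 (quasilinear inclusions).** *Let $G(y,t)=\mathcal A(y)y+G_0(y,t)$, where $\mathcal A\colon X\to\mathcal L(V,W)$ is locally Lipschitzian. Suppose that $G_0$ satisfies* (H2) *for every $\ell>0$, with $\delta$ and $\kappa$ depending on $\ell$, and that $A(t):=\mathcal A(\bar x(t))$ has maximal regularity. Then the conclusions of Theorem 6.1 hold.*

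**Proof.** Since $\bar x(T)$ is compact in $X$, the mapping $\mathcal A$ has a common Lipschitz constant $L_1$ on all sufficiently small balls centered on this set. For $y,y'\in U(t)$ and small $\delta$,

$$\big\|(\mathcal A(y)-A(t))y-(\mathcal A(y')-A(t))y'\big\|_W\le L_1\delta\|y-y'\|_V+L_1\|y\|_V\|y-y'\|_X.$$

Hence $F=G-A$ satisfies (H2) with $\ell$ as small as we wish. Since $\gamma$ is finite, (H3) can be arranged. $\triangle$

For continuous families such as $\mathcal A(\bar x(\cdot))$, maximal regularity follows from that of the individual operators; see [1].

## 7 The Role of the Gain and Normal Compactness Assumptions

We first show that the constant in (H3) is the best possible one for the class of problems considered.

**Proposition 7.1 (failure at the critical gain).** *There is a problem $(P)$ with a linear cost, no endpoint constraints, and compact convex sets $F(y)$ that satisfies* (H1), (H2), (H4), *and $\gamma\ell=1$, and whose global minimizer violates the conclusion of Theorem 5.1. Likewise, Corollary 6.3 is false for $\alpha=0$.*

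**Proof.** Take a triple as in Corollary 6.3 with $V\ne H$. Choose $e\in H\setminus V$ and then $f\in V$ with $(e,f)_H\ne0$. Let

$$A:=-\Lambda,\qquad F(y):=\Lambda y+[-1,1]e,\qquad x^0:=0,\qquad\vartheta:=0,\qquad\varphi_0(x):=(f,x)_H.$$

Then (H1), (H2), and (H4) hold with $\ell=1$, and the energy identity gives $\gamma\le1$. Every process satisfies $\dot x=s(t)e$ with $|s(t)|\le1$, so $x(t)$ is a multiple of $e$. Since $x(t)\in V$ a.e., the only process is $(0,0)$. It is therefore optimal.

The graph of $F$ is convex, and its normal cone at the origin is

$$\{(-\Lambda p,p)\mid p\in V,\ (e,p)_H=0\}.$$

If the conclusion of Theorem 5.1 held, we would have $\lambda_0>0$, $p_b=-\lambda_0f$, $u=-\Lambda p$, and $(e,p(t))_H=0$ a.e. The integrand in (2.5) would vanish, giving $p(t)=-\lambda_0f$ a.e. This contradicts $(e,f)_H\ne0$. Theorem 5.1 now excludes $\gamma\ell<1$, so $\gamma\ell=1$.

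The same system is (6.1) with $G(y)=[-1,1]e$, which satisfies (6.4) and (6.5) with $\alpha=0$. Here (6.2) requires $\dot p=0$ and $(e,p)_H=0$, and we reach the same contradiction. $\triangle$

Finally we examine the SNC assumption of [23]. A mapping $F\colon X\rightrightarrows X$ is *SNC* at $\bar z\in\operatorname{gph}F$ if every weakly null sequence $\zeta_k\in\widehat\partial_0\iota_{\operatorname{gph}F}(z_k)$, with $z_k\to\bar z$ in $\operatorname{gph}F$, converges to zero in norm.

**Proposition 7.2 (compact values exclude normal compactness).** *Let $X$ be separable, reflexive, and infinite-dimensional. Suppose that $F\colon X\rightrightarrows X$ has nonempty compact values and is Lipschitzian in the Hausdorff distance on a closed ball $B$ about $\bar y$. Then $F$ is not SNC at any point $\bar z=(\bar y,\bar w)$ of its graph.*

**Proof.** Give $X\times X$ a Fréchet differentiable norm with derivative $j$. Put $\Omega:=\operatorname{gph}F\cap(B\times X)$, which is closed. Choose increasing finite-dimensional subspaces $Z_k\subset X\times X$ with dense union.

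The mapping $F$ sends compact subsets of $B$ to compact sets. Hence the set $\{w\mid(\bar y,w)\in\Omega+Z_k\}$ is contained in a countable union of compact sets. By Baire's theorem it has empty interior. So there is $a_k\notin\Omega+Z_k$ with $\|a_k-\bar z\|\le k^{-2}$.

The function $(z,e)\mapsto\|z+e-a_k\|$ is strictly positive on $\Omega\times Z_k$. Ekeland's principle gives a point $(z_k,e_k)$ with $\|z_k-\bar z\|\le1/k$ that minimizes

$$\|z+e-a_k\|+k^{-1}\big(\|z-z_k\|+\|e-e_k\|\big)$$

on this set. For $\zeta_k:=-j(z_k+e_k-a_k)$ it follows that

$$\|\zeta_k\|=1,\qquad\zeta_k\in\widehat\partial_{1/k}\iota_\Omega(z_k),\qquad|\langle\zeta_k,e\rangle|\le\|e\|/k\quad\text{for }e\in Z_k.$$

Thus $\zeta_k\to0$ weakly. By (F1) there are $z_k'\to\bar z$ in $\Omega$ and $\zeta_k'\in\widehat\partial_0\iota_\Omega(z_k')$ with $\|\zeta_k'-\zeta_k\|\le2/k$. These normals tend to zero weakly, while their norms tend to one. Since $\Omega$ and $\operatorname{gph}F$ coincide near $\bar z$, the SNC property fails. $\triangle$

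Consequently, hypotheses (H1) and (b) of [23, Theorem 7.1] can hold together only if $\dim X<\infty$. In that case the coderivative values of a Lipschitzian mapping are compact, so their convex hulls are closed and the closure in (6.2) can be omitted for the Mayer problem. Corollary 6.2 therefore contains every assertion of that theorem.

## References

[1] W. Arendt, R. Chill, S. Fornaro, and C. Poupaud, *$L^p$-maximal regularity for non-autonomous evolution equations*, J. Differential Equations **237** (2007), 1–26.

[2] C. Castaing and M. Valadier, *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Math. **580**, Springer, Berlin, 1977.

[3] F. H. Clarke, *A decoupling principle in the calculus of variations*, J. Math. Anal. Appl. **172** (1993), 92–105.

[4] F. H. Clarke, *Necessary conditions in dynamic optimization*, Mem. Amer. Math. Soc. **173** (2005), No. 816.

[5] C. Clason, V. H. Nhu, and A. Rösch, *Optimal control of a non-smooth quasilinear elliptic equation*, arXiv:1810.08007.

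[6] R. Deville, G. Godefroy, and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

[7] J. Diestel and J. J. Uhl, Jr., *Vector Measures*, American Mathematical Society, Providence, RI, 1977.

[8] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.

[9] H. Frankowska, E. M. Marchini, and M. Mazzola, *Necessary optimality conditions for infinite dimensional state constrained control problems*, J. Differential Equations **264** (2018), 7294–7327.

[10] J. G. Garrido, P. Pérez-Aros, and E. Vilches, *Integral functionals on nonseparable Banach spaces with applications*, arXiv:2208.00507.

[11] B. Hu and J. Yong, *Pontryagin maximum principle for semilinear and quasilinear parabolic equations with pointwise state constraints*, SIAM J. Control Optim. **33** (1995), 1857–1880.

[12] A. D. Ioffe, *Euler-Lagrange and Hamiltonian formalisms in dynamic optimization*, Trans. Amer. Math. Soc. **349** (1997), 2871–2900.

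[13] A. D. Ioffe and R. T. Rockafellar, *The Euler and Weierstrass conditions for nonsmooth variational problems*, Calc. Var. Partial Differential Equations **4** (1996), 59–87.

[14] M. A. Khan and M. Majumdar, *Weak sequential convergence in $L_1(\mu,X)$ and an approximate version of Fatou's lemma*, J. Math. Anal. Appl. **114** (1986), 569–573.

[15] X. Li and J. Yong, *Optimal Control Theory for Infinite Dimensional Systems*, Birkhäuser, Boston, 1995.

[16] J.-L. Lions, *Optimal Control of Systems Governed by Partial Differential Equations*, Springer, Berlin, 1971.

[17] P. D. Loewen and R. T. Rockafellar, *Optimal control of unbounded differential inclusions*, SIAM J. Control Optim. **32** (1994), 442–470.

[18] H. Lou, *Optimality conditions for semilinear parabolic equations with controls in leading term*, ESAIM Control Optim. Calc. Var. **17** (2011), 975–994.

[19] B. S. Mordukhovich, *Maximum principle in problems of time optimal control with nonsmooth constraints*, J. Appl. Math. Mech. **40** (1976), 960–969.

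[20] B. S. Mordukhovich, *Discrete approximations and refined Euler-Lagrange conditions for nonconvex differential inclusions*, SIAM J. Control Optim. **33** (1995), 882–915.

[21] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation, I: Basic Theory*, Springer, Berlin, 2006.

[22] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation, II: Applications*, Springer, Berlin, 2006.

[23] B. S. Mordukhovich, *Variational analysis of evolution inclusions*, Mathematics Research Reports, Paper 34, Wayne State University, 2006.

[24] B. S. Mordukhovich and D. Wang, *Optimal control of semilinear evolution inclusions via discrete approximations*, Control Cybernet. **34** (2005), 849–870.

[25] B. S. Mordukhovich and D. Wang, *Optimal control of semilinear unbounded evolution inclusions with functional constraints*, J. Optim. Theory Appl. **167** (2015), 821–841.

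[26] N. S. Papageorgiou, V. D. Rădulescu, and D. D. Repovš, *Sensitivity analysis for optimal control problems governed by nonlinear evolution inclusions*, arXiv:1704.06770.

[27] R. B. Vinter, *Optimal Control*, Birkhäuser, Boston, 2000.

[28] E. H. Zarantonello, *Solving functional equations by contractive averaging*, Technical Report 160, Mathematics Research Center, University of Wisconsin, Madison, 1960.
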